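\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator{\hsic}{HSIC}
\newcommand{\independent}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\noindent\textbf{\Large A short proof of the exactness of the optHSIC test for right-censored lifetimes}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Abstract}

We give a short proof that optHSIC, the independence test of Rindt, Sejdinovic and Steinsaltz, returns a uniformly distributed $p$-value under the null hypothesis whenever censoring is independent of the covariate. Written as a recursion, the optimal transport step of the test turns a uniformly random ordering of one set into a uniformly random ordering of another. This follows by induction from a one-line calculation. The statistics that the test compares are then conditionally i.i.d., which gives the theorem. The proof is self-contained and holds for every sample size and every number of permutations.

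\section{Introduction}

We present a simpler proof of the main theorem of \citet{rss}, referred to below as RSS. Their test, optHSIC, asks whether a covariate $X$ is independent of a lifetime $T$ that is right-censored at a time $C$. It builds an uncensored dataset from a sequence of optimal transport couplings, and then runs a permutation test based on the Hilbert--Schmidt Independence Criterion (HSIC) of \citet{gretton}. Theorem 5.1 of RSS says that the resulting $p$-value is exactly uniform on its possible values if $T\independent X$ and $C\independent X$. The later kernel log-rank test \citep{fernandez} allows $C$ to depend on $X$, but its guarantees are asymptotic.

The only earlier proof we know is that of RSS, which has three stages. First, it finds the law of the transformation of a randomly permuted dataset, by conditioning on the histories of two permutations and expanding a recurrence into nested sums, one for each observed event (their Lemma A.2). Second, it introduces an independent copy of the transformation for each permutation used by the test, and shows that permuting and transforming commute in joint distribution (their Lemmas A.1, A.3 and 5.1). Third, following \citet{berrett}, it shows that the censored dataset and its permuted copies are exchangeable (the proofs of their Theorems 6.1 and 6.2), and transfers this to the transformed data.

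We make two changes. The first is to start the transformation from an \emph{arbitrary} risk set and an \emph{arbitrary} set of unused individuals. What remains after one step is then a smaller instance of the same problem, so we need only examine the first step, and there are no histories to sum over. The second is to condition on the covariates and on the sorted times and indicators. The test statistics are then i.i.d., and the second and third stages are not needed.

The ingredients have precedents. RSS observed that a coupling converts a uniform choice from the risk set into a uniform choice from the unused individuals, and their Lemma A.2 corresponds to our Lemma \ref{lem} with both sets equal to the whole sample. Building a coupling of two sequences from one-step couplings, and analysing it recursively, is familiar from \citet{ruschendorf} and \citet{backhoff}. Tests with random permutations go back to \citet{dwass}, and we end with the conditional Monte Carlo argument for such tests, as given by \citet{hemerik}. Our contribution is the shorter route to the theorem. It uses no result of these papers.

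Section \ref{sec:background} fixes notation. Section \ref{sec:transformation} recalls the transformation and rewrites it as a recursion. Section \ref{sec:results} states the lemma and the theorem, which are proved in Sections \ref{app:lem} and \ref{app:thm}.

\section{Background Material}\label{sec:background}

\subsection{Right-Censored Lifetimes}

Let $(X_i,T_i,C_i)$, $i\in[n]=\{1,\dots,n\}$, be i.i.d.\ copies of $(X,T,C)\in\mathbb R^d\times\mathbb R_{\geq0}\times\mathbb R_{\geq 0}$. The data are $D=((X_i,Z_i,\Delta_i))_{i=1}^n$, where $Z_i=\min\{T_i,C_i\}$ and $\Delta_i=1\{C_i>T_i\}$. The null hypothesis is $H_0:T\independent X$. We keep the standing assumption of RSS.

\medskip
\noindent\textbf{Assumption 1:} $C\independent T\mid X$.
\medskip

An \emph{ordering} of a finite set lists each of its elements once, and a \emph{shuffle} is a uniformly random ordering. We identify orderings of $[n]$ with permutations in $S_n$. Let $\sigma$ list the individuals by increasing $Z_i$, and write
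\[
z=(Z_{\sigma(i)})_{i=1}^n,\qquad \delta=(\Delta_{\sigma(i)})_{i=1}^n .
\]
RSS take the times to be distinct. We allow ties, and put tied individuals in uniformly random order.

\subsection{Independence testing using kernels}\label{sec:test}

For an uncensored dataset $E=((x_j,y_j))_{j=1}^n$, let
\[
\hsic(E)=n^{-2}\operatorname{tr}(K^xJK^yJ),\qquad J=I-n^{-1}\mathbf 1\mathbf 1^\top,
\]
where $K^x_{ij}=\|x_i\|+\|x_j\|-\|x_i-x_j\|$ and $K^y$ is defined likewise. The proof uses only that this is a measurable statistic which ignores the order in which the pairs are listed.

For $\pi\in S_n$ put $\pi E=((x_{\pi(j)},y_j))_{j=1}^n$. The permutation test draws i.i.d.\ uniform $\pi_1,\dots,\pi_B\in S_n$, independently of everything else. It returns $p=R/(B+1)$, where $R$ is the rank of the first entry of
\[
\bigl(\hsic(E),\hsic(\pi_1E),\dots,\hsic(\pi_BE)\bigr),
\]
counted from the largest, with ties broken at random.

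\subsection{Optimal transport}

For nonempty $A,L\subseteq[n]$, a \emph{coupling} is a probability distribution $Q$ on $A\times L$ with uniform marginals:
\begin{equation}\label{eq:marginals}
\sum_{v\in L}Q(u,v)=\frac1{|A|}\quad(u\in A),\qquad
\sum_{u\in A}Q(u,v)=\frac1{|L|}\quad(v\in L).
\end{equation}
Let $Q_{A,L}$ be a coupling that minimizes $\sum_{u,v}Q(u,v)\|X_u-X_v\|$, selected by any measurable rule from $A$, $L$ and $X_1,\dots,X_n$.

\section{The data transformation as a recursion}\label{sec:transformation}

\subsection{Definition of the transformation}

Algorithm 2 of RSS maintains a set $A$ of individuals at risk and a set $L$ of individuals not yet used. Both start as $[n]$. For $i=1,\dots,n-1$ it does the following.
\begin{enumerate}
\item If $\delta_i=1$, draw $b\in L$ with probability $|A|\,Q_{A,L}(\sigma(i),b)$, record the pair $(X_b,z_i)$, and delete $b$ from $L$.
\item Whatever the value of $\delta_i$, delete $\sigma(i)$ from $A$.
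\end{enumerate}
It then records $(X_b,z_n)$ for each $b$ still in $L$. The recorded pairs form a dataset $\tilde D$, and optHSIC is the test of Section \ref{sec:test} applied to $\tilde D$.

Reordering the pairs of a dataset changes neither its HSIC nor the law of the HSIC of its permuted copies. We may therefore record the final group of pairs in uniformly random order. Then
\begin{equation}\label{eq:output}
\tilde D=((X_{\tau(j)},t_j))_{j=1}^n ,
\end{equation}
where $\tau$ lists the individuals in the order recorded. The list $t$ consists of those $z_i$ with $i<n$ and $\delta_i=1$, followed by copies of $z_n$, so it depends only on $(z,\delta)$.

Separating the first pass of the loop from the others gives $\tau=\Phi(\sigma,\delta,[n])$, with $\Phi$ defined as follows. Let $1\le|A|\le|L|$, let $s=(a,s')$ be an ordering of $A$ with first entry $a$, and let $e=(e_1,e')\in\{0,1\}^{|A|}$. Then
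\begin{equation}\label{eq:recursion}
\Phi(s,e,L)=
\begin{cases}
\text{a shuffle of }L & \text{if } |A|=1,\\
\Phi(s',e',L) & \text{if } |A|>1,\ e_1=0,\\
\bigl(b,\ \Phi(s',e',L\setminus\{b\})\bigr) & \text{if } |A|>1,\ e_1=1,
\end{cases}
\end{equation}
where $b$ is drawn from $|A|\,Q_{A,L}(a,\cdot)$. Every draw uses fresh randomness.

\subsection{Comments on the transformation}

RSS work with multisets of covariates, whereas we work with sets of individuals. Repeated covariates cause no difficulty. A coupling of covariate values becomes a coupling of individuals when its mass is divided equally among the individuals sharing a value, and this changes neither the cost nor the law of $\tilde D$.

An optimal coupling need not be unique. Our notation makes explicit that it is selected before seeing which member of $A$ has the event. RSS use this convention in the proof of their Lemma A.2, and Section \ref{app:example} shows that the theorem needs it.

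\section{Theoretical results on optHSIC}\label{sec:results}

We begin with the one property of the transformation that we need. It assumes no relation between $A$ and $L$ other than an inequality between their sizes.

\begin{lemma}\label{lem}
Fix the covariates, sets $A,L\subseteq[n]$ with $1\le|A|\le|L|$, and $e\in\{0,1\}^{|A|}$. If $s$ is a shuffle of $A$, then $\Phi(s,e,L)$ is a shuffle of $L$.
\end{lemma}
\begin{proof}
See Section \ref{app:lem}.
\end{proof}

The theorem of RSS follows directly.

\begin{theorem}[RSS, Theorem 5.1]\label{thm}
Suppose that Assumption 1 holds, that $C\independent X$ and that $T\independent X$. Then the $p$-value of optHSIC with $B$ permutations is uniform on $\{\frac1{B+1},\dots,\frac{B+1}{B+1}\}$. In particular, $P(p\le\alpha)\le\alpha$ for every $\alpha\in[0,1]$.
\end{theorem}
\begin{proof}
See Section \ref{app:thm}.
\end{proof}

\section{Discussion}

The exactness of optHSIC comes down to the marginal constraints \eqref{eq:marginals}. The proof uses neither the optimality of the couplings nor the form of HSIC, so it also covers other kernels, other costs, and approximate transport plans with exact marginals. It shows that $p$ is uniform even conditionally on the covariates and on $(z,\delta)$. The assumption $C\independent X$ enters once, to make $\sigma$ uniform under this conditioning. We do not address the question, raised by RSS, of the level of optHSIC when censoring depends on the covariate.

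\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem}}\label{app:lem}

We use induction on $|A|$. The case $|A|=1$ is the first line of \eqref{eq:recursion}. Let $|A|>1$ and write $s=(a,s')$. Then $a$ is uniform on $A$ and, given $a$, the list $s'$ is a shuffle of $A\setminus\{a\}$.

If $e_1=0$, the induction hypothesis says that the output is a shuffle of $L$ given $a$, and hence also unconditionally.

If $e_1=1$, the pair $(a,b)$ has law $Q_{A,L}$. Since $b$ is drawn using only $a$ and fresh randomness, $s'$ is still a shuffle of $A\setminus\{a\}$ given $(a,b)$. By the induction hypothesis, given $(a,b)$, the rest of the output is a shuffle of $L\setminus\{b\}$. So by \eqref{eq:marginals}, for each ordering $\ell=(\ell_1,\ell_2,\dots)$ of $L$,
\[
P\bigl(\Phi(s,e,L)=\ell\bigr)=\sum_{u\in A}Q_{A,L}(u,\ell_1)\,\frac1{(|L|-1)!}=\frac1{|L|!}.
\]
This completes the induction. \qed

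\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

The three hypotheses give $P_{(T,C)\mid X}=P_{T\mid X}\otimes P_{C\mid X}=P_T\otimes P_C$, so the pairs $(Z_i,\Delta_i)$ are i.i.d.\ given the covariates. Reassigning these pairs among the individuals by a fixed $\rho\in S_n$ therefore preserves the law of the data. It leaves $G=(X_1,\dots,X_n,z,\delta)$ unchanged and replaces $\sigma$ by $\rho\sigma$. Hence $\sigma$ is uniform given $G$.

Condition on $G$. This fixes $\delta$, the couplings, and the function
\[
f(\rho)=\hsic\bigl(((X_{\rho(j)},t_j))_{j=1}^n\bigr),\qquad \rho\in S_n .
\]
By \eqref{eq:output}, the statistics ranked by optHSIC are $f(\tau),f(\tau\pi_1),\dots,f(\tau\pi_B)$. By Lemma \ref{lem}, $\tau$ is uniform on $S_n$. Given any value of $\tau$, the permutations $\tau\pi_1,\dots,\tau\pi_B$ are i.i.d.\ uniform. The $B+1$ statistics are thus i.i.d., and since ties are broken at random, the rank $R$ of the first is uniform on $\{1,\dots,B+1\}$.

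Averaging over $G$ gives the stated law of $p$, and hence $P(p\le\alpha)=\lfloor\alpha(B+1)\rfloor/(B+1)\le\alpha$. \qed

\subsection{Example in which the coupling depends on the event}\label{app:example}

This example is not part of the proof. It shows that the level can be exceeded if the choice among optimal couplings depends on who has the event.

Let $n=3$ and $B=1$, and let $X,T,C$ be independent standard exponential variables. Condition on $G$, suppose that $(\delta_1,\delta_2)=(0,1)$, and name the individuals so that $X_1<X_2<X_3$. The algorithm draws a single $b$ from $L=\{1,2,3\}$, and $t=(z_2,z_3,z_3)$. Expanding the trace shows that $\hsic(\tilde D)$ is an increasing affine function of $\sum_j|X_b-X_j|$, which is smallest only at $b=2$. Thus $P(p=\frac12\mid b)$ equals $\frac16$ for $b=2$, and has average $\frac23$ over $b\in\{1,3\}$.

At the time of the draw, the three possible risk sets are equally likely. For $A=\{1,2\}$, both of
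\[
\begin{pmatrix}1/3&0&1/6\\0&1/3&1/6\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1/3&1/6&0\\0&1/6&1/3\end{pmatrix}
\]
are optimal, because they move mass only to the right. Use the first if individual 1 has the event, and the second if individual 2 has it. Then $b$ has law $(\frac13,\frac16,\frac12)$. Use the mirror-image rule for $A=\{2,3\}$, and a fixed optimal coupling for $A=\{1,3\}$. Overall $b$ has law $(\frac7{18},\frac29,\frac7{18})$, so
\[
P\bigl(p\le\tfrac12\mid G\bigr)=\tfrac29\cdot\tfrac16+\tfrac79\cdot\tfrac23=\tfrac59 .
\]
For other values of $(\delta_1,\delta_2)$ use fixed couplings, so that this conditional probability is $\frac12$ by Section \ref{app:thm}. Since $(\delta_1,\delta_2)=(0,1)$ has positive probability, $P(p\le\frac12)>\frac12$.

\end{document}
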